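# A faster randomized approximation scheme for knapsack problems with *S*-curve return functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the division of an integer budget among $N$ activities whose returns are non-decreasing, integer-valued *S*-curves with known inflection points. Ağralı and Geunes gave a fully polynomial time approximation scheme for this problem. We give a randomized scheme that runs in $\tilde O(N/\sqrt\epsilon+\epsilon^{-\rho})$ time, where $\rho$ is any exponent achievable for integer $(\min,+)$-convolution and $\tilde O$ hides polylogarithmic factors in $N$, $1/\epsilon$ and the data. One may currently take $\rho=1.834$. For piecewise-linear *S*-curves with $n$ pieces in total, the time is $\tilde O(n+\epsilon^{-\rho})$, as in the best known bound for the 0–1 knapsack problem. The scheme never exceeds the budget, and one run approximates the optimum for all smaller budgets as well. We also prove that $\Omega(N/\sqrt\epsilon)$ function evaluations are necessary, and that the exponent $\rho$ cannot be lowered for the piecewise-linear all-budgets problem without lowering it for convolution.

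*Keywords:* Non-linear programming; Knapsack problem; Approximation schemes; Dynamic programming

## 1. Introduction and motivation

A firm that spreads an advertising budget over many markets often finds that a small outlay in a market achieves little, a larger one achieves disproportionately more, and further spending meets saturation. The return in each market is then an *S*-curve: convex up to an inflection point, and concave beyond it. The firm must decide both which markets to enter and how much to spend in each.

Ağralı and Geunes [1] showed that this problem is NP-hard and gave a fully polynomial time approximation scheme (FPTAS) for integer investments. With $N$ instruments and relative error $\epsilon$, their scheme works out to $\tilde O(N^5/\epsilon^2)$ time. Later general-purpose techniques reduce this to $\tilde O(N\epsilon^{-\rho})$, where $\rho$ is the exponent of $(\min,+)$-convolution. This amounts to one convolution per instrument. For the 0–1 knapsack problem, in contrast, the time of essentially one convolution is now known to suffice [8].

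We show that, with randomization, the same is true for *S*-curves. Our scheme evaluates each curve $\tilde O(1/\sqrt\epsilon)$ times. Its remaining work is near-linear in $N/\sqrt\epsilon+1/\epsilon$, apart from convolutions of total length $\tilde O(1/\epsilon)$. The number of evaluations is optimal up to logarithmic factors.

The algorithm is a dynamic program on a tree that keeps, at each node and each precision, only a short list of states of least reduced cost. Suppose that many nodes discard the state needed by a good solution. Then the cheaper states that they keep can be combined to reach, approximately, every return in a long interval. This produces another good solution that is much closer to the greedy one. Such an improvement can occur only logarithmically many times, so some good solution survives.

Section 2 discusses earlier work. Section 3 states the results and derives properties of solutions. Section 4 solves the special case in which the instruments have a common scale. Section 5 treats the general case and proves the lower bounds, and Section 6 concludes.

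## 2. Literature review

Ginsberg [12] studied the structure of optimal allocations among convex–concave production functions. Ağralı and Geunes [1] showed that some optimum has at most one investment strictly inside a convex portion, and that piecewise-linear curves with integer breakpoints admit integer optima. We use variants of both arguments. Srivastava and Bullo [21] gave constant-factor approximations for sigmoid utilities.

Approximation schemes for general monotone separable returns follow from Kovalyov [15] and Halman et al. [13]. One can also replace each curve by $\tilde O(1/\epsilon)$ alternatives and solve a multiple-choice knapsack problem. Lawler's method [17] then takes $\tilde O(N^2/\epsilon^2)$ time. Chan's divide-and-conquer merging [6] takes $\tilde O(N/\epsilon^2)$ time (see also [5]), or $\tilde O(N\epsilon^{-\rho})$ with a fast convolution routine. Merely listing the alternatives can require order $N/\epsilon$ time.

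For the 0–1 problem, Deng et al. [11] combined exchange arguments with additive combinatorics, and Chen et al. [7] and Mao [19] reached $\tilde O(N+\epsilon^{-2})$. Reductions from $(\min,+)$-convolution [10,16] suggested that this was optimal, until Alman and Vassilevska Williams [2] obtained a subquadratic convolution algorithm. Zhou [22, Section 1.1 and Lemma 3.9] records that an algorithm of Liu attains exponent $1.834$, up to factors polynomial in the bit length. Fast convolution has since been applied to exact bounded knapsack and integer programming [9,22].

The closest work to ours is that of Chen et al. [8], who give a deterministic $\tilde O(N+\epsilon^{-\rho})$ scheme for the 0–1 problem. Like them, we cut the efficiency order recursively and exchange investments across a cut. They isolate classes of items whose fixed profits lie near arithmetic progressions. An instrument with an *S*-curve has no fixed profit, and we prune by reduced cost instead.

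We borrow several other tools: Lev's theorem on sumsets [18], Bringmann's two-level random partition [3], and hashing modulo a random prime as used in sparse convolution (e.g., [4]). The square-root rate for interpolating convex functions is classical [20].

What we add is the pruning rule and its analysis, a way to assign each *S*-curve a single scale, and the lower bound on evaluations. To our knowledge, the resulting running times are new for *S*-curves.

## 3. Problem description, formulation, and solution properties

Instrument $i\in\{1,\dots,N\}$ has a non-negative, non-decreasing return function $\mu_i$ on $\{0,\dots,A\}$. It is convex on $[0,\beta_i]$ and concave on $[\beta_i,A]$, for a given integer $\beta_i$. For an integer budget $0\le A'\le A$, the problem is

$$\textbf{[KPSI]}\qquad z^*(A')=\max\Big\{\sum_{i=1}^N\mu_i(a_i):\ \sum_{i=1}^N a_i\le A',\ a_i\in\mathbb Z_+\Big\}.$$

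We consider two forms of input.

* In the *oracle model*, the functions are integer-valued and are accessed by evaluation.
* In the *piecewise-linear model*, they are given by $n$ linear pieces in total, with integer breakpoints (including $\beta_i$) and integer values at the breakpoints.

Let $U\ge2$ bound $A$ and all function values. The notation $\tilde O$ hides powers of $\log(NU/\epsilon)$.

The $(\min,+)$-convolution of sequences $\alpha,\alpha'$ has entries $\min_{i+j=t}(\alpha_i+\alpha'_j)$. Call $\rho\in[1,2]$ *admissible* if, for sequences of $L$ integers of $b$ bits, it can be computed with bounded error probability in $L^\rho\operatorname{poly}(b,\log L)$ time. Thus $2$ is trivially admissible, and $1.834$ is admissible by [22].

An *$\epsilon$-frontier* is a list of pairs $(A_j,z_j)$ with $z_j\le z^*(A_j)$ such that, for every integer $0\le A'\le A$, some pair has $A_j\le A'$ and $z_j\ge(1-\epsilon)z^*(A')$.

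**Theorem 1.** *Let $\rho$ be admissible and $0<\epsilon<1$. A randomized algorithm outputs $\tilde O(1/\epsilon)$ pairs that form an $\epsilon$-frontier with probability at least $2/3$. It requires*

*(a) $\tilde O(n+\epsilon^{-\rho})$ time in the piecewise-linear model;*

*(b) $O(N\epsilon^{-1/2}\log^2U)$ evaluations and $\tilde O(N\epsilon^{-1/2}+\epsilon^{-\rho})$ further time in the oracle model.*

*For any one output pair $(A_j,z_j)$, an integer allocation with total at most $A_j$ and return at least $z_j$ can always be recovered within the same time bound.*

**Theorem 2.** *(a) Let $N\ge2$ and $\epsilon\le1/16$. In the oracle model, any algorithm that finds a $(1-\epsilon)$-approximate allocation for budget $A$ with probability $2/3$ makes at least $\frac23(N-1)(\epsilon^{-1/2}-3)-1$ evaluations in the worst case, even when $U\le1/\epsilon$.*

*(b) Let $\rho'\in[1,2]$. If an $\epsilon$-frontier can be computed with probability $2/3$ in $\tilde O(n+\epsilon^{-\rho'})$ time in the piecewise-linear model, then $\rho'$ is admissible.*

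In proving Theorem 1, we subtract constants so that $\mu_i(0)=0$, discard zero functions, and take $U$ and $1/\epsilon$ to be powers of two.

**Cost curves.** Returns may be rounded but the budget may not, so we work with inverse functions. A *cost curve* is a strictly increasing integer function $g_i$ on $\{0,\dots,F_i\}$, with $g_i(0)=0$, that is concave up to some point and convex from that point on. For a vector $p$ and a set $S$ of indices, write $p(S)=\sum_{i\in S}p_i$ for its *return* and $g(p;S)=\sum_{i\in S}g_i(p_i)$ for its *cost*. The inverse problem is

$$\textbf{[KPC]}\qquad \max\Big\{\sum_i p_i:\ \sum_i g_i(p_i)\le W,\ p_i\in\{0,\dots,F_i\}\Big\}.$$

The next proposition is proved in the Appendix.

**Proposition 1.** *(a) With $O(\epsilon^{-1/2}\log^2U)$ evaluations, an oracle curve $\mu$ can be replaced by a piecewise-linear S-curve $\hat\mu$ with $O(\epsilon^{-1/2}\log U)$ pieces such that $|\hat\mu-\mu|\le\epsilon\mu$ at all integers.*

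*(b) Given a piecewise-linear instance and an integer $Q\ge NU/\epsilon$, put $W(A')=(NQU^3/\epsilon)A'+NQU$. In near-linear time one can construct cost curves with $F_i\le QU$ and $O(n)$ pieces such that, for every $A'$:*

* *the value of [KPC] with $W=W(A')$ is at least $(1-\epsilon)Qz^*(A')$;*
* *any solution of it with return $y$ yields, in near-linear time, a solution of [KPSI] with budget $A'$ and return at least $y/Q-\epsilon/U$.*

Let $s_i=\min_{p\ge1}g_i(p)/p$, and let $\tau_i$ be the largest minimizer. Then

$$g_i(p)/p\text{ is non-increasing on }[1,\tau_i];\quad\text{the increments beyond }\tau_i\text{ are non-decreasing and exceed }s_i.\tag{1}$$

Indeed, the average cannot rise in the concave portion. Once it rises, the current increment exceeds the average and later increments are no smaller, so it keeps rising. The lower convex envelope $\check g_i$ therefore equals $s_ip$ on $[0,\tau_i]$ and equals $g_i$ afterwards.

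The *greedy sequence* starts from zero and takes steps in non-decreasing order of slope. Curve $i$ contributes an *opening step* from $0$ to $\tau_i$, of slope $s_i$, followed by its unit steps. Suppose that $s$ is at least every slope already taken and at most every remaining slope. Then each coordinate of the current vector minimizes $g_i(p)-sp$. Consecutive unit steps of equal slope can be processed together, so the sequence is computed in time near-linear in the number of pieces.

A curve may be used far beyond $\tau_i$. We next show that only a few curves, identifiable in advance, need to be used in this way.

**Proposition 2.** *Let $\Lambda$ be a power of two with $F_i\le\Lambda$ for all $i$. In near-linear time one can assign caps $u_i$, which are powers of two with $2\tau_i\le u_i\le2\Lambda$, such that:*

*(a) for each $u$, at most $4\Lambda/u$ curves have $u_i=u$ and $\tau_i\le u/4$;*

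*(b) every vector with return at most $\Lambda$ can be replaced by one with the same return, no greater cost, and $p_i\le u_i$ for all $i$.*

**Proof.** For each power of two $v$, call $i$ eligible if $2\tau_i\le v<F_i$. Mark the $2\Lambda/v$ eligible curves with the smallest increments $\Delta_i=g_i(v/2+1)-g_i(v/2)$, or all of them if there are fewer. Let $u_i$ be the least power of two that is at least $2\tau_i$ and at least $2v$ for each $v$ at which $i$ is marked. A curve counted in (a) is marked at $u/2$, which proves (a).

Suppose $p_j>u_j=v$. Then $j$ is eligible but unmarked at $v$, so $2\Lambda/v$ other curves are marked. Since the return is at most $\Lambda$, one of them has $p_i<v/2$. Move $t=v/2-p_i$ units of return from $j$ to $i$. The cost of $i$ rises by at most $\check g_i(v/2)-\check g_i(p_i)\le t\Delta_i$. Since $p_j-t>v/2$, the cost of $j$ falls by at least $t\Delta_j\ge t\Delta_i$. The sum $\sum_i(p_i-u_i)^+$ decreases, so repeating this exchange proves (b). $\square$

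**Tables.** An *entry* for an index set $S$ is a pair of non-negative integers $(y,w)$ such that some vector on $S$ has return at least $y$ and cost at most $w$. By lowering coordinates, we may take its return to be exactly $y$. A *table* is a list of entries, with pointers from which these vectors can be recovered. It *covers $p$ with loss $\eta$* if some entry has $w\le g(p;S)$ and $y\ge p(S)-\eta$.

Given a mesh $E$, the *sum* $X\oplus Y$ of tables for disjoint sets is obtained by rounding returns down to multiples of $E$, keeping the least cost for each multiple, and convolving. The losses of the two tables add, with an extra loss below $2E$. Minimizing pairs are obtained by storing indices in low-order digits. Each new entry is computed from an actual pair of entries, so it is valid even if a randomized routine errs.

Throughout, $\ell$ is an integer equal to a sufficiently large constant multiple of $\lceil\log(NU/\epsilon)\rceil$. All returns will be below $2^{\ell-2}$, all trees will have fewer than $\ell$ levels, and all numbers will have $O(\ell)$ bits. Repeating a randomized routine $O(\ell)$ times reduces its error probability to $2^{-c\ell}$ for any desired constant $c$. We call such a probability *negligible*.

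## 4. The special case of a common cap

**Theorem 3.** *Let $u,E,\Lambda$ be powers of two with $8\ell^4E\le u\le2\Lambda$. Let $S$ be a set of cost curves with $n_S$ pieces and $F_i\le u$, of which at most $4\Lambda/u$ have $\tau_i\le u/4$. Using $\tilde O(n_S+\Lambda/E)$ time, plus convolutions of total length $\tilde O(\Lambda/E)$, one can compute a table of size $\tilde O(\Lambda/E)$ with the following property. Any fixed vector with return at most $\Lambda$ is covered with loss $20\ell^4E$, with probability at least $1-4^{-\ell}$.*

Number the curves so that $s_1\le s_2\le\cdots$, and put

$$k=16\Lambda/u,\qquad D=4\ell^3E.$$

Note that $2\ell D\le u$.

### 4.1. The pruned dynamic program

We first show that the cheapest states of a merge can be found without computing the others.

**Proposition 3.** *Let $X,Y$ be lists of integer pairs $(y,c)$, with returns $0\le y<2^{\ell-1}$. For each attainable sum $y=y'+y''$, let $C(y)$ be the least corresponding value of $c'+c''$. The $\nu$ sums with lexicographically smallest $(C(y),y)$, or all sums if there are fewer, can be found together with minimizing pairs. This takes $\tilde O(|X|+|Y|+\nu)$ time plus convolutions of total length $\tilde O(\nu)$, and has negligible error probability.*

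**Proof.** Choose $\pi$ uniformly from the first $2\nu\ell$ primes. In each list, keep the smallest $(c,y)$ for each residue of $y$ modulo $\pi$. Lexicographic order respects addition and can be encoded in integers. Hence one convolution of length $O(\pi)$ finds the smallest $(c'+c'',y'+y'')$ for each residue of the sum.

A desired sum $y$ is reported with value $C(y)$ unless it is congruent to one of the fewer than $\nu$ sums preceding it. Each difference has fewer than $\ell$ prime factors, so this has probability at most $1/2$. Repeat $O(\ell)$ times and keep the best $\nu$ distinct sums reported. $\square$

**Blocks.** Place curves $1,\dots,k$, in order, at the leaves of a complete binary tree, leaving leaves empty if necessary. The set of curves below a node is a *block*. The curves with index above $k$ form one more block, the *remainder*. An empty set has the table $\{(0,0)\}$.

Each non-empty tree block $B$ is processed in two ways, and the remainder only in the second:

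* As a *left block*, it has slope $s=\max_{i\in B}s_i$. Its base $b_i$ is the smallest minimizer of $g_i(p)-sp$ on $[\tau_i,F_i]$.
* As a *right block*, it has slope $s=\min_{i\in B}s_i$ and base $b_i=0$.

In both cases $b_i$ minimizes $g_i(p)-sp$ over the whole domain.

**Merging within a block.** We work upward through a complete binary *merge tree*, identifying each node with its set of curves. A tree block uses its own subtree. For a node $v$ with $h$ leaves below it, put

$$\nu=2048\,hu/E.$$

For each pair of powers of two $1\le\sigma\le hu$ and $1\le d\le E$, define *candidates* as follows.

* At a non-empty leaf, they are the pairs $(y,g_i(y))$, where $i\in v$ and $y$ is a multiple of $d$ in the domain of $g_i$ with $b(v)-\sigma-d<y\le b(v)+\sigma$. An empty leaf has the single candidate $(0,0)$.
* At a node with children $v',v''$, they are the pairs
$$\big(d\lfloor y'/d\rfloor+d\lfloor y''/d\rfloor,\ w'+w''\big),$$
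where $(y',w')$ and $(y'',w'')$ are entries of the children with $|y'-b(v')|\le\sigma$ and $|y''-b(v'')|\le\sigma$.

Among the least-cost candidates for the distinct returns, *retain* the $\nu$ with smallest reduced cost $w-sy$, or all if there are fewer. The table of $v$ is the union of the retained entries over all $(\sigma,d)$.

At an inner node, the selection is made by Proposition 3 after clearing the denominator of $s$. At a leaf, we compute the lower envelope of its curves, which has near-linear size and takes near-linear time [14]. Reduced cost is linear on each piece of the envelope, so a heap produces the best $\nu$ grid points in $\tilde O(\nu)$ further time.

For the remainder we use the partition of [3]. Assign its curves independently and uniformly to $k$ groups. Split each group randomly into $\Theta(\ell^2)$ leaves (a power of two), and merge these as above. Make $O(\ell)$ independent trials of this splitting, and give the group the union of the resulting tables. Then merge the $k$ groups in a binary tree, counting one trial per group in $h$.

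Suppose a fixed vector has at most $k$ non-zero coordinates in the remainder. A given group receives $\lambda$ or more of them with probability at most $\binom k\lambda k^{-\lambda}\le1/\lambda!$. Thus, except with negligible probability, every group receives $O(\ell)$ of them. Each trial then puts these in distinct leaves with probability at least $1/2$. Except with negligible probability, we can therefore select one trial per group so that the resulting merge tree *isolates* the vector, meaning that each leaf has at most one non-zero coordinate.

**Assembling the blocks.** Let $\mathrm{Right}(B)$ be the root table of $B$ processed as a right block. Let $\mathrm{Left}(B)$ be its root table as a left block, supplemented as follows. For each attainable return $\tau(B),\tau(B)+E,\tau(B)+2E,\dots$, add the cheapest vector with all $p_i\ge\tau_i$. By (1), these are found by taking unit steps in order of slope. They cover every vector satisfying $p\ge\tau$ on $B$ with loss $E$.

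For a leaf holding curve $i$, let $Z$ consist of the entries $(p,g_i(p))$ with $p$ a multiple of $E$. For a tree block $B$ with left child $B'$ and right child $B''$, set

$$Z(B)=\big(Z(B')\oplus\mathrm{Right}(B'')\big)\ \cup\ \big(\mathrm{Left}(B')\oplus Z(B'')\big).\tag{2}$$

The output is $Z(\text{root})\oplus\mathrm{Right}(\text{remainder})$, together with $(0,0)$.

A node with $h$ leaves has tables and convolutions of size $\tilde O(hu/E)$. Summing over all levels, blocks and trials gives $\tilde O(ku/E)=\tilde O(\Lambda/E)$. Each curve is read polylogarithmically many times. This proves the resource bounds of Theorem 3.

### 4.2. A stable solution

Fix a vector with return $P\le\Lambda$ and cost $W$. The objects defined in this subsection are used only in the analysis, and do not depend on the random choices.

Run the greedy sequence, opening curves in index order, and stop before the first step that would take the return above $P$. Let $b^*$ be the resulting vector and $s^*$ the slope of that step, or the largest slope if all steps are taken. Then

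$$P-u<b^*(S)\le P,\qquad b_i^*\text{ minimizes }g_i(p)-s^*p.\tag{3}$$

Let $1,\dots,m$ be the opened curves. We call these indices *early* and the others *late*. At most $4\Lambda/u$ opened curves have $\tau_i>u/4$, so $m\le8\Lambda/u<k$. A left block of early indices has $s\le s^*$ and $b\le b^*$. A right block of late indices has $s\ge s^*$ and $b=b^*=0$.

Write $M(p)=\sum_{i>m}p_i$ for the late return. Put $P_j=P-2jD$, and define

$$M_j=\min\{M(p):\ p(S)\ge P_j,\ g(p;S)\le W\}.$$

These are non-negative integers with $M_0<2^\ell$. Hence some $j\le\ell$ satisfies

$$M_{j+1}\ge M_j/2.\tag{4}$$

Fix this $j$, and note that $P-u\le P_j\le P$. If $P_j\le0$, the entry $(0,0)$ gives the required cover, so assume $P_j>0$.

Choose a vector $x$ with $x(S)=P_j$, cost at most $W$, and $M(x)=M_j$. Call an early index $c$ *short* if $x_c<\tau_c$. Among all choices of $x$, minimize the number of short indices plus the number of non-zero late coordinates.

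**Proposition 4.** *(a) The vector $x$ has at most $k$ non-zero late coordinates.*

*(b) If a left block $B$ of early indices contains a short index, then*

$$\sum_{i\in B}(x_i-b_i)^+<u\qquad\text{and}\qquad\sum_{i\le m}(x_i-b_i^*)^+<u.\tag{5}$$

**Proof.** (a) Suppose two late indices both satisfy $\tau_i>u/4$ and $0<x_i\le u/8$. Move their combined return to the one with the smaller average cost. By (1), the cost does not increase, contradicting the choice of $x$. In addition, at most $8\Lambda/u$ coordinates exceed $u/8$, and at most $4\Lambda/u$ curves have $\tau_i\le u/4$. The count is at most $12\Lambda/u+1\le k$.

(b) Let $c\in B$ be short. Raising $x_c$ to $\tau_c$ adds $t\le u$ units of return at cost at most $s_ct$. Every unit counted in either sum in (5) has incremental cost at least $s_c$. If either sum were at least $u$, we could remove $t$ such units without creating a short index. This again contradicts the choice of $x$. $\square$

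### 4.3. The loss from pruning

We use the following result of Lev [18, Corollary 1].

> Let $q,l\ge1$ and $\nu\ge3$ be integers. Let $A_1,\dots,A_q\subseteq[0,l]$ be integer sets, each with at least $\nu$ elements and none contained in an arithmetic progression of difference greater than one. If $q\ge2\lceil(l-1)/(\nu-2)\rceil$, then $A_1+\dots+A_q$ contains a block of consecutive integers of length $q(\nu-1)$.

**Proposition 5.** *Let $B$ be a left block of early indices that contains a short index, or a right block of late indices. Suppose all selections are made correctly and, if $B$ is the remainder, fix a merge tree that isolates $x$. Then the root table covers the restriction of $x$ to $B$ with loss $D$.*

**Proof.** Working level by level from the leaves, we choose for each node $v$ an entry $(y_v,w_v)$ of its table with $y_v\le x(v)$ and $w_v\le g(x;v)$. We show that the total loss $\sum_v(x(v)-y_v)$ over a level grows by at most $4\ell^2E$ per level. This suffices, as there are fewer than $\ell$ levels.

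Consider the current level. The *magnitude* of a node is the least power of two $\sigma\ge1$ that bounds $|y_{v'}-b(v')|$ for both children $v'$. For a leaf, use $|x(v)-b(v)|$ instead. In either case $\sigma\le hu$.

For each $d$, the chosen entries of the children give a candidate for $(\sigma,d)$. At a leaf, we obtain a candidate by rounding down its only possibly non-zero coordinate. The additional loss is below $2d$, and is zero if $d=1$. Say that the node *fails at $d$* if the return of this candidate is not retained.

Candidate returns are multiples of $d$ in $(b(v)-2\sigma-2d,\ b(v)+2\sigma]$. Failure requires more than $\nu$ of them, and so implies

$$\sigma>\nu d/8.\tag{6}$$

In particular, no node fails at $d=E$.

*Claim. For each $\sigma$ and $d$, fewer than $E/d$ nodes of magnitude $\sigma$ on this level fail at $d$.*

Given the claim, let each node use the smallest $d$ at which it does not fail, and choose the retained entry with its candidate's return. For fixed $\sigma$ and $d\ge2$, fewer than $2E/d$ nodes use $d$, since all of them fail at $d/2$. Together they lose at most $4E$. There are at most $\ell^2$ pairs $(\sigma,d)$, which gives the required bound.

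To prove the claim, suppose that $\mathcal U$ is a family of $r=E/d$ nodes of magnitude $\sigma$ failing at $d$. We construct a vector contradicting (4). Sums over a family of nodes mean sums over all its curves. Put $\Phi=r\sigma$ and $\omega=5\Phi/64$. By (6), $r\ge256$ and $\Phi\ge256u$.

*Step 1: the failing nodes are far from the base.* Let $e_v$ be $x(v)$ minus the return of the failed candidate. By induction, $\sum_{v\in\mathcal U}e_v\le4(\ell-1)\ell^2E+2rd\le D\le u$. Since $\sigma>1$, the definition of magnitude gives $\sum_{i\in v}|x_i-b_i|\ge\sigma/2-e_v$. Using (5) for a left block, every subfamily $\mathcal U'\subseteq\mathcal U$ satisfies

$$\begin{aligned}x(\mathcal U')&\ge|\mathcal U'|\sigma/2-u&&\text{(right block)},\\ (b-x)(\mathcal U')&\ge|\mathcal U'|\sigma/2-3u&&\text{(left block)}.\end{aligned}\tag{7}$$

Let $\mathcal R$ consist of the $r/64$ nodes of $\mathcal U$ with smallest $(b^*-b)(v)$. Choose $\mathcal V$ with $\mathcal R\subset\mathcal V\subset\mathcal U$ and $|\mathcal V|=r/2$.

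*Step 2: the retained entries nearly fill an interval.* Each $v\in\mathcal R$ has $\nu$ retained entries whose returns are distinct multiples of $d$ within $4\sigma$ of $b(v)$. Since they were preferred to the failed candidate, they satisfy

$$w-sy\le g(x;v)-s\,x(v)+s\,e_v.\tag{8}$$

Divide their returns by $d$ and add the set $\{0,1\}$. The resulting set contains two consecutive integers and lies in a translate of $[0,l]$, where $l=8\sigma/d+1$. Moreover,

$$\frac{l-1}{\nu-2}\le\frac{16\sigma r}{\nu E}\le\frac r{128},$$

and $r/128$ is an integer. Lev's theorem therefore applies with $q=r/64$. Multiplying back by $d$, we obtain a real interval

$$J\subseteq[\,b(\mathcal R)-\omega,\ b(\mathcal R)+\omega\,]\cap[0,\infty)$$

of length at least $16u$. Rounding a point of $J$ down to a multiple of $d$ and dropping the added ones loses at most $(q+1)d\le E$. Hence, for each $t\in J$, we can choose one retained entry per node of $\mathcal R$ with total return $y\in[t-E,t]$. This total also satisfies $|y-b(\mathcal R)|\le\omega$.

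*Step 3: completing these entries.* A *completion* is a vector $z$ on the indices outside $\mathcal R$ that equals $b^*$ on $\mathcal V\setminus\mathcal R$ and has $z_i\in\{x_i,b_i^*\}$ outside $\mathcal V$. Its *residual* is $t=P_j-D-\sum_i z_i$. Suppose $t\in J$, and extend $z$ to $\mathcal R$ by the vectors of the entries from Step 2, taken with their exact returns. Then

$$P_{j+1}\le P_j-D-E\le z(S)\le P_j-D.\tag{9}$$

We show that $g(z;S)\le W$. Let $z'$ equal $z$ on $\mathcal R$, $b$ on $\mathcal V\setminus\mathcal R$, and $x$ elsewhere. By (8) and the minimizing property of $b$,

$$g(z';S)\le g(x;S)+s\xi,\qquad\text{where }\ \xi=z'(\mathcal V)-x(\mathcal V)+D=z'(S)-P_j+D.$$

For a right block, (7) gives $\xi\le\omega-\Phi/4+2u<0$, and $s\ge s^*$. For a left block, it gives $\xi\ge\Phi/4-3u-\omega>0$, and $s\le s^*$. In both cases $s\xi\le s^*\xi$.

The vector $z$ arises from $z'$ by setting some coordinates to $b_i^*$. By (3), this does not increase $g(\cdot\,;S)$ minus $s^*$ times the return. Therefore

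$$g(z;S)\le g(x;S)+s^*\big(z(S)-P_j+D\big)\le W.$$

Together with (9), this gives $M_{j+1}\le M(z)$. It remains to find a completion with $t\in J$ and $M(z)<M_j/2$.

*Step 4: choosing the completion.* We define three completions by their values outside $\mathcal V$:

| | early indices | late indices |
|---|---|---|
| $z^+$ | $b^*$ | $x$ |
| $z^0$ | $b^*$ | $0$ |
| $z^-$ | $x$ | $0$ |

Pass from $z^+$ to $z^0$ to $z^-$, changing one coordinate at a time. Each change moves the residual by at most $u$. Thus any part of this path that starts with $t\le\max J$ and ends with $t\ge\min J$ contains a completion with $t\in J$. Put $\theta=P_j-D-b^*(S)$, so that $|\theta|\le2u$.

Suppose $B$ is a right block. By (7), $M_j\ge\Phi/2-u$. The residual at $z^0$ is $\theta\le\max J$, and at $z^-$ it is $M_j-D\ge\omega\ge\min J$. Some completion between them has $t\in J$. After extension, its late return comes from $\mathcal R$ alone, and is at most $\omega<M_j/2$.

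Suppose $B$ is a left block, and put $\delta=(b^*-b)(\mathcal R)\ge0$. By (3), (5), (7) and the choice of $\mathcal R$,

$$M_j\ \ge\ \sum_{i\le m}(b_i^*-x_i)-u\ \ge\ (b^*-b)(\mathcal U)+(b-x)(\mathcal U)-2u\ \ge\ 64\delta+\Phi/2-5u.$$

Since $\Phi\ge256u$, it follows that

$$\delta+\omega+2u<M_j/2.\tag{10}$$

The residual at $z^+$ is $b(\mathcal R)+\delta+\theta-M_j$, which is below $b(\mathcal R)-\omega$ by (10). By (5), and (7) applied to $\mathcal U\setminus\mathcal V$, the residual at $z^-$ is

$$b^*(\mathcal R)+\theta+\sum_{i\le m,\ i\text{ outside }\mathcal V}(b_i^*-x_i)\ \ge\ b(\mathcal R)+\Phi/4-6u\ \ge\ b(\mathcal R)+\omega.$$

So some completion on the path has $t\in J$. If it lies between $z^0$ and $z^-$, its late return is zero. Otherwise its late return is $b^*(\mathcal R)+\theta-t\le\delta+\omega+2u<M_j/2$.

In both cases $M_{j+1}<M_j/2$, contradicting (4). This proves the claim and the proposition. $\square$

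**Proof of Theorem 3.** By Proposition 4(a) and a union bound, with probability at least $1-4^{-\ell}$ all subroutines succeed and the remainder has a merge tree that isolates $x$.

Follow recursion (2) along the path to leaf $m+1$. The blocks to the left of this path contain only early indices. Those to its right, and the remainder, contain only late indices. Each of these at most $\ell$ blocks covers its part of $x$ with loss $D$. This follows from Proposition 5 or, for a left block with no short index, from the supplementary entries.

The leaf loses at most $E$, and each sum loses at most $2E$. Since $x$ has cost at most $W$ and return at least $P-2\ell D$, the total loss is at most $2\ell D+\ell(D+2E)+E\le5\ell D=20\ell^4E$. $\square$

## 5. KPSI with general *S*-curves

### 5.1. Fully polynomial time approximation algorithm

Let $Q$ be the least power of two that is at least $46NU\ell^5/\epsilon$.

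> **Algorithm 1.** Approximate [KPSI] for all budgets.
>
> 1. Construct cost curves by Proposition 1.
> 2. For each power of two $\Lambda$ with $Q/(2U)\le\Lambda\le2NQU$:
>    - Restrict the curves to returns at most $\Lambda$, and compute $s_i$ and $\tau_i$. Let $E$ be the largest power of two not exceeding $\epsilon\Lambda/(23\ell^5)$.
>    - Call a curve *small* if $\tau_i\le\epsilon\Lambda$. For each multiple $t\le\Lambda$ of $E$, tabulate the longest prefix of the greedy sequence of the small curves with return at most $t$.
>    - Assign caps to the other curves by Proposition 2, and restrict each curve to its cap. Apply Theorem 3 to each class of equal caps.
>    - Combine these tables with $\oplus$.
> 3. For each resulting entry $(y,w)$ with $w\le W(A)$, output the least non-negative integer $A'$ with $w\le W(A')$, paired with $\max\{0,y/Q-\epsilon/U\}$. Also output $(0,0)$.

**Proof of Theorem 1.** Consider the piecewise-linear model. The choice of $Q$ ensures $E\ge1$. Restricting a curve to its cap does not change $s_i$ or $\tau_i$, and every cap exceeds $2\epsilon\Lambda\ge8\ell^4E$. With Proposition 2(a), this shows that Theorem 3 applies to each class.

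There are at most $\ell$ values of $\Lambda$, at most $\ell$ classes for each, and $\Lambda/E=\tilde O(1/\epsilon)$. The algorithm thus uses $\tilde O(n+1/\epsilon)$ time plus convolutions of total length $\tilde O(1/\epsilon)$. Since $\sum_iL_i^\rho\le(\sum_iL_i)^\rho$, the convolutions take $\tilde O(\epsilon^{-\rho})$ time. An allocation is recovered by following pointers and applying Proposition 1(b).

Fix $A'$ with $z^*(A')>0$. Then $z^*(A')\ge1/U$, because each piece has length at most $U$ and integer endpoint values. Let $p$ be optimal for [KPC] with budget $W(A')$, and let $P^*$ be its return. One of the values tried satisfies $\Lambda/2<P^*\le\Lambda$. By Proposition 2(b), we may assume that $p$ respects the caps.

A greedy prefix costs no more than any vector with at least its return, and each step of a small curve has size at most $\epsilon\Lambda$. So the small part of $p$ is covered with loss $\epsilon\Lambda+E$. With probability at least $1-\ell4^{-\ell}$, every class is covered as in Theorem 3. The total loss is then at most

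$$\epsilon\Lambda+E+\ell(20\ell^4E+2E)\le2\epsilon\Lambda\le4\epsilon P^*.$$

Some output pair therefore has budget at most $A'$ and value at least

$$(1-4\epsilon)(1-\epsilon)z^*(A')-\epsilon/U\ \ge\ (1-6\epsilon)z^*(A').$$

A union bound over the at most $U+1$ budgets gives success probability at least $2/3$.

In the oracle model, apply Proposition 1(a) first, so that $n=\tilde O(N/\sqrt\epsilon)$, and divide the reported values by $1+\epsilon$. These values are attainable for the original curves, and the guarantee becomes $1-8\epsilon$. Running the algorithm with $\epsilon/8$ completes the proof. $\square$

### 5.2. Lower bounds

**Proof of Theorem 2(a).** Let $q\ge2$ be the largest integer with $\epsilon(q+1)^2<1$, and set $A=2q+1$. Let $\mu_N(a)=\min\{a,q\}^2$, with $\beta_N=q$. For $i<N$, let $\beta_i=q+1$ and

$$\mu_i(a)=0\quad(a\le q),\qquad \mu_i(q+1+t)=2q+q^2-(q-t)^2\quad(0\le t\le q).$$

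At most one instrument $i<N$ can earn a positive return. If it receives $q+1+t$, instrument $N$ earns at most $(q-t)^2$. Every allocation therefore earns at most $q^2+2q$.

Now choose $i^*<N$ and $1\le t^*\le q-1$, and add one to $\mu_{i^*}(q+1+t^*)$. The concave portion had second differences $-2$ and increments at least one, so the modified function is still a non-decreasing *S*-curve. The optimum becomes $(q+1)^2$. Since $\epsilon(q+1)^2<1$, any $(1-\epsilon)$-approximate allocation must give exactly $q+1+t^*$ to $i^*$.

Consider a deterministic algorithm that makes at most $T$ evaluations. Until it evaluates the modified point, it behaves as it does on the unmodified instance. It thus succeeds on at most $T+1$ of the $(N-1)(q-1)$ modified instances. Averaging over the random choices of a randomized algorithm gives $T+1\ge\frac23(N-1)(q-1)$. Finally, $q+2\ge\epsilon^{-1/2}$. $\square$

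**Proof of Theorem 2(b).** We adapt the reductions of [10,16]. After a shift, let $\alpha,\alpha'$ have entries in $[0,H)$ and indices $0,\dots,L-1$. Put $G=4HL$ and $A=6G-1$. Create 0–1 items with (weight, return) equal to

$$(2G+2Hi+\alpha_i,\ L+i)\qquad\text{and}\qquad(3G+2Hj+\alpha'_j,\ 4L+j).$$

As in [1], each item is an *S*-curve with at most three pieces.

A feasible set earns at least $5L$ only if it consists of one item of each kind. For $0\le t\le2L-2$, the least budget that earns at least $5L+t$ is therefore

$$5G+2Ht+\min_{i+j=t}(\alpha_i+\alpha'_j).$$

All optimal values are integers below $7L$. With $\epsilon=1/(7L)$, this least budget equals the smallest budget among the pairs of an $\epsilon$-frontier whose value exceeds $5L+t-1$. Hence one frontier, on an instance with $n=O(L)$, determines the whole convolution. $\square$

## 6. Concluding remarks

For randomized approximation, piecewise-linear *S*-curves admit the same running time as the best known scheme for 0–1 items, up to logarithmic factors. For curves given by an oracle, the additional price is $\tilde O(1/\sqrt\epsilon)$ evaluations per instrument, and this is unavoidable up to logarithmic factors.

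Three questions remain. First, the schemes of [1] and [8] are deterministic, whereas ours uses random partitions and random primes, and we do not know whether these can be removed at polylogarithmic cost. Second, Theorem 2(b) concerns the full frontier and uses $\Theta(1/\epsilon)$ instruments, so it does not exclude a smaller exponent for a single budget or for few instruments. Third, Propositions 2 and 4 rely on the shape property (1), and return functions with several inflection points would require a further idea.

## Appendix. From return functions to cost curves

**Proof of Proposition 1(a).** Put $\eta=\sqrt\epsilon$. Partition $\{0,\dots,U\}$ into $O(\eta^{-1}\log U)$ intervals, with zero alone and with the members of each other interval within a factor $1+\eta$ of one another. Label each $a<A$ by its side of $\beta$ (that is, whether $a<\beta$), the interval containing $\mu(a)$, and the interval containing $\mu(a+1)-\mu(a)$.

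Values and increments are monotone on each side of $\beta$. There are thus $O(\eta^{-1}\log U)$ runs of equal labels, and each is found by binary search. Let $\hat\mu$ interpolate $\mu$ at $A$ and at both ends of every run. These points include $\beta$, so $\hat\mu$ is an *S*-curve. On a run $[a_0,a_1]$, the increments agree within a factor $1+\eta$, as do the values. Hence

$$|\hat\mu(a)-\mu(a)|\le\eta\big(\mu(a_1)-\mu(a_0)\big)\le\eta^2\mu(a_0)\le\epsilon\mu(a).\qquad\square$$

**Proof of Proposition 1(b).** Regard $\mu_i$ as a function on the real interval $[0,A]$, and let $h_i(y)=\min\{a:\mu_i(a)\ge y\}$. Put $Q'=NQU^3/\epsilon$, $F_i=Q\mu_i(A)$, and

$$g_i(p)=\sum_{t=1}^p\Big\lceil Q'\big(h_i(t/Q)-h_i((t-1)/Q)\big)\Big\rceil.$$

A non-decreasing *S*-curve can be flat only at its beginning and its end. The sequence $h_i(p/Q)$ is therefore strictly increasing, concave up to $\max\{1,Q\mu_i(\beta_i)\}$, and convex afterwards. Rounding the increments up preserves these properties and preserves runs of equal increments. So the $g_i$ are cost curves with $O(n)$ pieces in total, and

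$$Q'h_i(p/Q)\le g_i(p)\le Q'h_i(p/Q)+QU.$$

If $a^*$ is optimal for budget $A'$, then $p_i=\lfloor Q\mu_i(a_i^*)\rfloor$ has cost at most $W(A')$ and return at least $Qz^*(A')-N$. When $z^*(A')>0$, we have $z^*(A')\ge1/U$, so this is at least $(1-\epsilon)Qz^*(A')$. When $z^*(A')=0$, the assertion is trivial.

Conversely, let $p$ have return $y$ and cost at most $W(A')$. The real allocation $a_i=h_i(p_i/Q)$ earns $y/Q$ and has total at most $A'+\epsilon/U^2$. Round it down, leaving $K=A'-\sum_i\lfloor a_i\rfloor\ge0$ spare units. Among the instruments with fractional $a_i$, give one unit each to the $K$ with the largest next increments, or to all of them if there are fewer.

The fractional parts sum to at most $K+\epsilon/U^2$. Each $\mu_i$ is linear between consecutive integers, with slope at most $U$. The return therefore falls by at most $\epsilon/U$. $\square$
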